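\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\geo}[1]{\mathtt{#1}}
\newcommand{\tm}{\mathbf{t}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\area}{area}

\title{The maximal perimeter of convex small polygons on the sphere and in the hyperbolic plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a convex polygon small when its diameter is one. In the Euclidean plane, the longest small $n$-gon is known for only finitely many powers of $2$. We determine it on the sphere and in the hyperbolic plane for all large $n$, powers of $2$ included. On the sphere it is the polygon of Tamvakis. In the hyperbolic plane it is regular for odd $n$, and for even $n$ its diameter graph is a cycle of length $n-1$ with one pendant edge. When the curvature tends to zero with $n$, we find a sharp transition at curvature $-\pi^2/n^2$, past which the diameter graph of the optimal polygon is given by the Thue--Morse sequence. The same sequence gives the Euclidean small $n$-gon of largest area among those of maximal perimeter, for every $n$ that is not a power of $2$.
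\end{abstract}

\section{Introduction}
A convex polygon is {\em small} when the largest distance between two of its vertices is one. The maximal perimeter problem asks for the longest convex small $n$-gon. In the Euclidean plane, Reinhardt~\cite{reinhardt} and Datta~\cite{datta} showed that
\begin{itemize}
\item the perimeter is at most $2n\sin\frac{\pi}{2n}$;
\item this value is attained if and only if $n$ is not a power of $2$;
\item it is then attained by finitely many polygons, now called Reinhardt polygons~\cite{hare}.
\end{itemize}
For powers of $2$, the problem is solved when $n=4$~\cite{tamvakis}, when $n=8$~\cite{audet}, and, by a recent computer-assisted proof of Guo and Luo~\cite{guo}, when $n=16,32,64$.

Several infinite families have been proposed for $n=2^s$. Tamvakis~\cite{tamvakis} subdivided the arcs of a Reuleaux triangle as evenly as possible and asked whether the resulting polygon $\geo{T}_n$ is optimal. Following Mossinghoff~\cite{mossinghoff}, Bingane~\cite{bingane} built polygons $\geo{B}_n$ that miss Reinhardt's bound by $O(n^{-6})$. He also studied polygons $\geo{Q}_n$ whose diameter graph, the graph of pairs of vertices at distance one, is an $(n-1)$-cycle with one pendant edge. Both $\geo{T}_n$ and $\geo{Q}_n$ miss the bound by an amount of order $n^{-4}$. The polygons $\geo{B}_n$ were surpassed in turn in~\cite{bingane2,xue}. No family is known to be optimal for infinitely many $s$, and the best known examples come from searches for small signed sums of roots of unity~\cite{mulansky}.

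Datta and Gupta~\cite{dattagupta} remarked that the problem had not been studied in non-Euclidean geometry. We solve it for large $n$ in the simply connected surface $\mathbb{M}_\kappa$ of constant curvature $\kappa\ne0$. A curvature of order $1/n^2$ already removes the arithmetic difficulty, and two of the structures discarded in the plane turn out to be the optimal ones.

A third structure appears as well. Suppose that the diameters of a small $n$-gon are the successive positions of a unit rod that makes a half-turn in $n$ steps, pivoting each time about one of its two ends. The list $c\in\{+,-\}^n$ of the ends used is the {\em code} of the polygon; see Section~\ref{sec:chains}. Let
\[
\sigma(c_1,\ldots,c_N):=(c_1,-c_1,\ldots,c_N,-c_N).
\]
The {\em Thue--Morse code} $\tm_n$ is defined by $\tm_n:=(+,-,+,\ldots,-,+)$ for odd $n$, and $\tm_{2n}:=\sigma(\tm_n)$. For $n=2^s$, it consists of the first $n$ terms of the Thue--Morse sequence ${+}{-}{-}{+}{-}{+}{+}{-}\cdots$. Our main result is as follows.

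\begin{theorem}\label{thm:main}
For every $\delta>0$ there is an $n_0$ with the following property. Let $n\ge n_0$ and $-1/\delta\le\kappa\le\pi^2/4-\delta$, and put $\tau:=-\kappa n^2/\pi^2$. In each case below, the convex small $n$-gon of maximal perimeter in $\mathbb{M}_\kappa$ is unique up to isometry and has an axis of symmetry.
\begin{enumerate}
\item[(a)] If $\tau\le-\delta$, it is the Tamvakis polygon $\geo{T}_n$.
\item[(b)] If $\tau>0$ and $n$ is odd, it is regular.
\item[(c)] If $\tau\ge1+\delta$ and $n$ is even, its diameter graph is a cycle of length $n-1$ with one pendant edge.
\item[(d)] If $\delta\le\tau\le1-\delta$ and $n$ is even, with $\tau\ge1/4$ in case $n$ is a power of $2$, its code is $\tm_n$.
\end{enumerate}
\end{theorem}

For each fixed nonzero $\kappa<\pi^2/4$, parts (a)--(c) cover all large $n$. After rescaling, this means every diameter less than $\pi/2$ on the unit sphere and every diameter in the hyperbolic plane. Parts (c) and (d) locate a transition at $\kappa\sim-\pi^2/n^2$, where the number of pendant edges jumps from one to about $n/3$. In all four cases the optimum has the axial symmetry that Mossinghoff~\cite{mossinghoff} conjectured in the plane.

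The Euclidean optima for $n=4,8,16$ have code $\tm_n$, and Xue, Lian, Wang, and Zhang~\cite{xue} used the substitution $\sigma^2$ to obtain lower bounds for all $n=2^s$. To our knowledge, Theorem~\ref{thm:main}(d) is the first optimality result for infinitely many of these codes. Its proof also yields a Euclidean statement with no largeness assumption.

\begin{theorem}\label{thm:area}
Let $n\ge3$ not be a power of $2$. Among the Euclidean convex small $n$-gons of maximal perimeter, the one with code $\tm_n$, and no other, has the largest area.
\end{theorem}

Section~\ref{sec:ngon} sets up the notation and recalls the results we use. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof} and Theorem~\ref{thm:area} in Section~\ref{sec:area}. Section~\ref{sec:conclusion} lists what remains open.

\section{Perimeters of convex small polygons in constant curvature}\label{sec:ngon}
\subsection{Chains and codes}\label{sec:chains}
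Let $\sn$ and $\cs=\sn'$ be given by $\sn''+\kappa\sn=0$, $\sn0=0$, $\cs0=1$, and put $C:=\cs\frac12$. We represent the point with polar coordinates $(r,\varphi)$ by
\[
\geo{v}=(v^0,v^1,v^2)=(\cs r,\sn r\cos\varphi,\sn r\sin\varphi).
\]
Then $\cs d(\geo{v},\geo{w})=v^0w^0+\kappa(v^1w^1+v^2w^2)$. Geodesics are straight in the chart $(v^1/v^0,v^2/v^0)$, which we use to take limits of figures when $\kappa$ varies. We identify $\mathbb{R}^3$ with the Lie algebra of the isometry group, so that $\exp(\alpha\geo{v})$ is the counterclockwise rotation by $\alpha$ about $\geo{v}$. Then
\begin{equation}\label{eq:bracket}
[\geo{v},\geo{w}]^0=\kappa(v^1w^2-v^2w^1).
\end{equation}

A {\em rod} is a unit segment with ends labelled $+$ and $-$. A {\em step} of sign $c_j$ and angle $\alpha_j>0$ rotates the rod counterclockwise by $\alpha_j$ about the end labelled $c_j$. The position $\geo{v}_j$ of that end is the {\em pivot}. A {\em closed chain} is a sequence of $n$ steps that returns the rod to its initial place with the ends exchanged, while its direction in the chart increases by exactly $\pi$. We extend the code $c$ antiperiodically, by $c_{j+n}=-c_j$. Changing the initial rod shifts the code. In the plane, this description goes back to Reinhardt; see also~\cite{mulansky}.

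The ends of the rod of a closed chain trace a closed curve made of $n$ arcs of radius one. In the chart its tangent turns monotonically and is never parallel to the rod. It therefore turns by $2\pi$, and the curve is strictly convex. Every chord normal to the curve is a position of the rod, so the curve bounds a body of constant width one, a {\em Reuleaux polygon}. The endpoints of the arcs form a convex small $n$-gon of perimeter $L=\sum_j\ell(\alpha_j)$, where
\[
\sn\frac{\ell(\alpha)}2=\sn1\,\sin\frac\alpha2,\qquad
\ell'(\alpha)=\sn1\left(1+\cs^21\,\tan^2\frac\alpha2\right)^{-1/2}.
\]
The angles are less than $\pi/2$. On $(0,\pi/2]$ the function $\ell$ is increasing and $-\ell''(\alpha)\asymp\alpha$.

The diameters of this polygon are the $n$ positions of the rod between steps. Position $j$ is a {\em turn} if $c_{j+1}=-c_j$ and a {\em pendant} otherwise. The turns form a cycle of the diameter graph, of odd length at least $3$, whose vertices are the pivots. The pendants are its pendant edges.

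If each $\alpha_j$ is increased by $\varepsilon_j$, the final rod is moved by $\exp(\varepsilon_1\geo{v}_1)\cdots\exp(\varepsilon_n\geo{v}_n)$. The pivots are not collinear, so they span $\mathbb{R}^3$. By the Lagrange multiplier rule, a closed chain of maximal perimeter satisfies
\begin{equation}\label{eq:xi}
\ell'(\alpha_j)=\xi(\geo{v}_j)\quad\text{for all $j$}
\end{equation}
for some linear form $\xi$.

\subsection{Areas of bodies of constant width}
Let $\Sigma:=\sum_j\alpha_j$. The Gauss--Bonnet formula for the Reuleaux polygon $\geo{R}$ of a closed chain reads
\begin{equation}\label{eq:GB}
(1+\cs1)\,\Sigma=2\pi-\kappa\area(\geo{R}).
\end{equation}
For the regular $m$-gon with $m$ odd, $\Sigma$ equals
\[
\Sigma_m:=2m\arcsin\left(\frac1C\sin\frac\pi{2m}\right).
\]
The polygon $\geo{T}_n$ is obtained by dividing the three arcs of the Reuleaux triangle into $n_1,n_2,n_3$ equal parts, where $n_1+n_2+n_3=n$ and $|n_i-n_j|\le1$. Thus
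\[
L(\geo{T}_n)=\sum_{i=1}^3n_i\,\ell\left(\frac{\Sigma_3}{3n_i}\right).
\]

We use the following classical results, due in the plane to Bieberbach, Blaschke, and Lebesgue. For the curved cases, including equality, see B\"or\"oczky and Sagmeister~\cite{bs1} and \cite[Theorem~1.3 and Proposition~4.3]{bs2}.

\begin{theorem}\label{thm:classical}
Let $\kappa<\pi^2/4$.
\begin{itemize}
\item A compact set of diameter one in $\mathbb{M}_\kappa$ has constant width if and only if it is contained in no larger set of diameter one.
\item Among bodies of constant width one, only the disc has the largest area, and only the Reuleaux triangle has the smallest.
\end{itemize}
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Let $\geo{P}$ maximize the perimeter among convex polygons in $\mathbb{M}_\kappa$ with at most $n$ vertices and diameter at most one. It is enough to show that every admissible sequence of triples $(n,\kappa,\geo{P})$ with $n\to\infty$ has a subsequence along which the conclusion holds. We may thus assume that $\kappa$ has constant sign and converges, that $\tau$ converges in $[-\infty,\infty]$, and that $\geo{P}$ converges to a convex set $\geo{K}$. Asymptotic notation refers to this sequence and is uniform in the indices.

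\subsection{Optimal polygons are closed chains}
The next lemma was proved in~\cite{guo} for $\kappa=0$ and $n=16,32,64$, using the difference body. As there, we perturb the polygon in two opposite directions.

\begin{lemma}\label{lem:chain}
For large $n$, the polygon $\geo{P}$ comes from a closed chain with $n$ steps.
\end{lemma}
\begin{proof}
Unit discs are strictly convex. Hence a convex set of diameter at most one whose boundary contains a segment can be enlarged near the midpoint of that segment. So $\geo{P}$ has $n$ vertices. Each vertex lies on a diameter, for otherwise it could be pushed outward. By approximation, $\geo{K}$ has maximal perimeter among all convex sets of diameter at most one. It is therefore strictly convex and of constant width, and the longest side of $\geo{P}$ tends to $0$.

Label the vertices periodically by $\mathbb{Z}$, counterclockwise, and write the diameters as pairs $(i,j)$ with $i<j<i+n$. Any two diameters meet, by the triangle inequality. So these pairs are totally ordered coordinatewise, and consecutive pairs differ by $(1,0)$, $(0,1)$, or $(1,1)$. Call the passage from one pair to the next a {\em link}. Links of the first two kinds are steps; call the third kind a {\em gap}. After identifying $(i,j)$ with $(j,i+n)$, diameters and links alternate in a cyclic order, and each side belongs to one link. We must show that there is no gap.

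Suppose that there is a gap from $\geo{ab}$ to $\geo{a}'\geo{b}'$. The perpendicular bisector of $\geo{aa}'$ meets $\geo{bb}'$, because $d(\geo{a}',\geo{b})\le1$ and $d(\geo{a},\geo{b}')\le1$. Hence the perpendicular $\geo{N}$ to $\geo{aa}'$ at $\geo{a}'$ has the same limit as the line $\geo{ab}$.

Take any other link. Let $\geo{v}$ be its pivot if it is a step, or any of its four vertices if it is a gap. The two links split the diameters into two families, which share no vertex except possibly $\geo{v}$. Rotate the family containing $\geo{a}'\geo{b}'$ about $\geo{v}$. For small angles of either sign, the polygon remains convex and small. Only the sides of the two links, at most four in number, change length. Each of these lengths has second derivative at least $-O(1)$. For $\geo{aa}'$, of length $l$, the second derivative is
\[
\frac{\cs l}{\sn l}\,\sn^2d(\geo{v},\geo{N})+O(1).
\]
Since $\geo{P}$ is optimal and $l\to0$, we get $d(\geo{v},\geo{N})\to0$.

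Thus every diameter has an end within $o(1)$ of the line $\geo{ab}$. In the limit this line meets $\partial\geo{K}$ only at $\geo{a}$ and $\geo{b}$, so every point of $\partial\geo{K}$ is at distance one from $\geo{a}$ or $\geo{b}$. Then $\geo{K}$ is the intersection of the unit discs about $\geo{a}$ and $\geo{b}$. This set has diameter greater than one, a contradiction.
\end{proof}

\subsection{Odd polygons and the limit shape}
We need a hyperbolic form of the theorem of Firey and Sallee~\cite{firey,sallee}.

\begin{lemma}\label{lem:FS}
Let $\kappa<0$ and let $m\ge3$ be odd. A closed chain with at most $m$ turns has $\Sigma\le\Sigma_m$, with equality only if its pivots form a regular $m$-gon.
\end{lemma}
\begin{proof}
By compactness, some such chain maximizes $\Sigma$; we delete any steps of angle zero. The multiplier rule gives a linear form equal to $1$ at all pivots. So the pivots lie on a circle, a horocycle, or an equidistant curve. On such a curve, the points at distance one from a given point are its images under a fixed isometry of the curve and under its inverse. The cycle of diameters never backtracks, so it is an orbit of this isometry. It closes only if the curve is a circle, and then the pivots form a regular polygon. Finally, $\Sigma_m$ increases strictly with $m$, because $\arcsin(C^{-1}\sin x)$ is strictly concave on $[0,\pi/2]$ when $C>1$.
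\end{proof}

For $\kappa<0$ and $n$ odd, Jensen's inequality gives $L(\geo{P})\le n\ell(\Sigma/n)\le n\ell(\Sigma_n/n)$, with equality only for the regular polygon. This proves~(b).

From now on $|\tau|\ge\delta$, and $n$ is even if $\kappa<0$. Put
\[
(\bar\Sigma,\bar\alpha):=
\begin{cases}
(\Sigma_3,\ \Sigma_3/n)&\text{if $\kappa>0$,}\\
(\Sigma_{n-1},\ \Sigma_{n-1}/(n-1))&\text{if $\kappa<0$.}
\end{cases}
\]

\begin{lemma}\label{lem:limit}
If $\kappa>0$, then $\geo{K}$ is a Reuleaux triangle and $\alpha_j=(1+o(1))\bar\alpha$. If $\kappa<0$, then $\geo{K}$ is a disc and $\alpha_j=O(1/n)$. In both cases there are a number $\mu>0$ and a point $\geo{o}$, converging to the center of $\geo{K}$, such that
\begin{equation}\label{eq:crit}
\mu\ell'(\alpha_j)=\cs r_j,\qquad r_j:=d(\geo{o},\geo{v}_j).
\end{equation}
Moreover, $\mu\ell'(\bar\alpha)=\cs R+o(\kappa)$, where $R$ is the circumradius of $\geo{K}$.
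\end{lemma}
\begin{proof}
We have $\Sigma\le\bar\Sigma$, by \eqref{eq:GB} and Theorem~\ref{thm:classical} if $\kappa>0$, and by Lemma~\ref{lem:FS} if $\kappa<0$. Let
\[
D(\alpha):=\ell(\bar\alpha)+\ell'(\bar\alpha)(\alpha-\bar\alpha)-\ell(\alpha)\gtrsim n^{-3}(\alpha/\bar\alpha-1)^2.
\]
Comparing $\geo{P}$ with $\geo{T}_n$, or with the regular $(n-1)$-gon, gives
\[
\sum_jD(\alpha_j)+\ell'(\bar\alpha)(\bar\Sigma-\Sigma)\le
\begin{cases}
n\ell(\bar\alpha)-L(\geo{T}_n)=O(n^{-4})&\text{if $\kappa>0$,}\\
\ell(\bar\alpha)-\bar\alpha\ell'(\bar\alpha)=O(n^{-3})&\text{if $\kappa<0$.}
\end{cases}
\]
The estimates on $\alpha_j$ follow. Also $\bar\Sigma-\Sigma=o(\kappa)$. By~\eqref{eq:GB}, $\geo{K}$ has the area of the Reuleaux triangle or of the disc, respectively, and Theorem~\ref{thm:classical} identifies it. We place its center at the origin.

The sides with $|\alpha_j/\bar\alpha-1|>n^{-1/4}$ have total length $o(1)$. Among the other steps we can therefore choose three whose pivots converge to distinct points of the circumcircle of $\geo{K}$. At these pivots $v^0=\cs R+o(\kappa)$ and, by~\eqref{eq:xi}, $\xi=\ell'(\bar\alpha)+o(n^{-2})$. Hence the coefficients of $\xi$ are
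\[
\xi_0=\ell'(\bar\alpha)/\cs R+o(\kappa),\qquad\xi_1=o(\kappa),\qquad\xi_2=o(\kappa).
\]
Choose $\mu>0$ so that $\geo{o}:=\mu(\xi_0,\xi_1/\kappa,\xi_2/\kappa)$ lies in $\mathbb{M}_\kappa$. Then $\mu\xi_0=1+o(\kappa)$ and $\mu\xi=\cs d(\geo{o},\cdot)$.
\end{proof}

\subsection{The sphere}
Let $\kappa>0$ and move $\geo{o}$ to the origin, so that $\mu\ell'(\alpha_i)=v_i^0$. By Lemma~\ref{lem:limit}, $\cs r_i=\cs R+o(\kappa)$ for all $i$. So every pivot is within $o(1)$ of a corner of $\geo{K}$. This divides the steps into three groups, each of size $\asymp n$.

Take a turn $j$, with $j<n$ after a shift, and exchange steps $j$ and $j+1$, signs and angles together. This moves the remaining rods by a commutator $\exp Z$. By~\eqref{eq:bracket} and the Baker--Campbell--Hausdorff formula,
\[
Z=O(n^{-2}),\qquad Z^0=-\kappa\alpha_j\alpha_{j+1}\bigl(d_j+O(1/n)\bigr),\qquad d_j:=v_j^1v_{j+1}^2-v_j^2v_{j+1}^1.
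\]
We close the chain again by adding $\varepsilon_i$ to the other angles, with $\varepsilon_i$ constant on each group. The three corners are linearly independent. The inverse function theorem, in the three variables $n\varepsilon_i$, thus gives a solution with $\varepsilon_i=O(n^{-3})$. By~\eqref{eq:bracket} again, the zeroth component of the closing equation is
\[
\sum_i\varepsilon_iv_i^0+Z^0=O(\kappa n^{-4}).
\]
The perimeter therefore changes by
\[
\sum_i\varepsilon_i\ell'(\alpha_i)+O(n^{-6})=\mu^{-1}\kappa\alpha_j\alpha_{j+1}\bigl(d_j+o(1)\bigr).
\]
Optimality forces $d_j\le o(1)$ at every turn.

The two ends of a turn are near distinct corners. So the cycle of diameters always goes around the three corners in the same direction, and each of its angles is $\Sigma_3/3+o(1)$. These angles add up to $\Sigma\le\Sigma_3$, so the cycle is a triangle. Since $\ell$ and $m\mapsto m\ell(\Sigma_3/(3m))$ are strictly concave, $\geo{P}=\geo{T}_n$. This proves~(a).

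\subsection{The action of a step}
In the rest of the proof,
\[
h:=\pi/n,\qquad k:=-\kappa=\tau h^2>0,\qquad \mu=\mu_0(1+k\nu),\qquad\mu_0:=C/\ell'(h/C).
\]
We regard $\nu$ as a parameter. By Lemma~\ref{lem:limit}, its value $\nu_{\geo{P}}$ for $\geo{P}$ is $o(1)$, and the midpoints of all rods of $\geo{P}$ are within $o(1)$ of $\geo{o}$.

For a rod with midpoint near $\geo{o}$, drop the perpendicular from $\geo{o}$. Let $x$ be the signed distance from the midpoint to its foot, positive toward the end $+$. Let $y$ be $\sn$ of the signed distance from the rod to $\geo{o}$, with the sign chosen so that $y$ increases during steps of sign $+$. Let $\theta$ be the direction at $\geo{o}$ of the perpendicular, oriented by the rod. Write $p=(x,y)$. A chain of such rods is closed if and only if $p_n=-p_0$ and the total increase $\Theta$ of $\theta$ equals $\pi$.

Consider a step of sign $c$ whose pivot is at distance $r$ from $\geo{o}$. Put $u:=\int_0^r\sn$, so that $\cs r=1+ku$, and put $s:=cy$. The pivot, the foot, and $\geo{o}$ form a right triangle. Its leg $t=\frac12-cx$ along the rod, its signed angle $A$ at the pivot, and the complement $\beta$ of its angle at $\geo{o}$, signed like $A$, satisfy
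\[
\sn^2t=\frac{\sn^2r-s^2}{1+ks^2},\qquad\sin A=\frac s{\sn r},\qquad\sin\beta=\cs t\,\sin A.
\]
Differentiating the last relation gives $d\beta=\cs r\,dA+ks\,dt$. Hence
\begin{equation}\label{eq:Omega}
\Omega(u,s):=\frac{A\cs r-\beta}k+\Bigl(t-\frac12\Bigr)s
\quad\text{satisfies}\quad
\Omega_u=A,\qquad\Omega_s=t-\frac12.
\end{equation}
In particular, $\Omega$ is odd in $s$, $\Omega_s$ decreases strictly with $|s|$, and $\Omega_{us}>0$. Also $\Omega=\int_0^s(t-\frac12)\,ds$ is smooth up to $k=0$.

If the step leads from $p$ to $p'$, call $s^-:=-cy$ and $s^+:=cy'$ its {\em ports}. Then
\[
\alpha=A(u,s^-)+A(u,s^+),\qquad\theta'-\theta=\beta(u,s^-)+\beta(u,s^+).
\]
The step is {\em critical} if $\mu\ell'(\alpha)=1+ku$, as in~\eqref{eq:crit}. This equation defines $\alpha(u,\nu)\ge0$ whenever $1+ku\le\mu\sn1$. For bounded $\tau$,
\begin{equation}\label{eq:law}
(\alpha/h)^2=1+\tau(8\nu+1-4r^2)+O(h^2),
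\end{equation}
and the left side is smooth in $(r,\nu,\tau,h)$. With $\alpha=\alpha(u,\nu)$, put
\[
f(u,\nu):=\frac{\mu\ell(\alpha)-(1+ku)\alpha}k,\quad\text{so that}\quad f_u=-\alpha,\qquad f_\nu=\mu_0\ell(\alpha).
\]
By~\eqref{eq:Omega}, the {\em action} $\mathcal{S}:=(\mu\ell(\alpha)-\theta'+\theta)/k$ of a critical step satisfies
\begin{align}
\mathcal{S}&=f(u,\nu)+\Omega(u,s^-)+\Omega(u,s^+)+x'y'-xy,\label{eq:S}\\
d\mathcal{S}&=y'\,dx'-y\,dx+\mu_0\ell(\alpha)\,d\nu.\label{eq:dS}
\end{align}

\subsection{\texorpdfstring{The case $\tau\ge1+\delta$}{Above the transition}}
We first construct the candidate polygon. We then bound $L(\geo{P})$ by a function of its ports, and finally maximize that function by rearranging the ports.

Fix a small $\eta>0$. Let $\mathcal{D}$ be the convex set of pairs $(u,\nu)$ with $|\nu|\le\eta$, $r\ge\frac12-\eta$, and $1+ku\le\mu\sn1$. Put $\chi(r):=\cs r/\sn^2r$ and $\chi_0:=\chi(\frac12)$. Then $\Omega_{uu}=-\chi\tan A$, and $\chi\le(1+O(\eta))\chi_0$ on $\mathcal{D}$. The hypothesis on $\tau$ enters through the inequality
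\begin{equation}\label{eq:key}
f_{uu}\ge(1+\delta/2)\,\chi_0\,\hat\alpha\quad\text{in the interior of $\mathcal{D}$,}
\end{equation}
where $\hat\alpha$ is the maximum of $\alpha(u,\nu)$ and the angles of $\geo{P}$.

To prove it, note that $f_{uu}=k/(\mu|\ell''(\alpha)|)$. If $\tau$ is bounded, then $f_{uu}\sim4k/\alpha$, $\chi_0\to4$, and $\hat\alpha\le(1+O(\eta))h$ by~\eqref{eq:law}. If $\tau\to\infty$, then $f_{uu}\asymp k/\alpha$ and $\hat\alpha^2=O(h^2+k\eta)$. In both cases \eqref{eq:key} holds for small $\eta$ and large $n$.

For fixed $\nu$, let $g(r):=\sn r\,\sin\alpha(u,\nu)$. Since $(\log g)_u=\chi-f_{uu}\cot\alpha$, inequality~\eqref{eq:key} shows that $g$ is strictly decreasing on $\mathcal{D}$.

For $\mathbf{u}=(u_1,\ldots,u_n)$, define
\[
\Psi(\mathbf{u},\nu):=\sum_{j=1}^nf(u_j,\nu)+\sum_{j=1}^{n-1}\ \max_{0\le s\le\eta}\bigl(\Omega(u_j,s)+\Omega(u_{j+1},s)\bigr).
\]
By strict concavity, the $j$th maximum is attained at a single point $s_j$. So $\Psi$ is of class $C^1$. We have $s_j=0$ if and only if $r_j+r_{j+1}\le1$. Set $s_0=s_n:=0$.

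\begin{lemma}\label{lem:Q}
There is a pair $(\mathbf{u}^*,\nu^*)$, with $(u_j^*,\nu^*)\in\mathcal{D}$ and $u_j^*=u_{n+1-j}^*$, such that $s_1,\ldots,s_{n-1}>0$ and the steps with data $u_j^*$, ports $(s_{j-1},s_j)$, and alternating signs form a closed chain of critical steps. Its polygon $\geo{Q}^*$ has one pendant, is symmetric about it, and satisfies
\[
\Psi(\mathbf{u}^*,\nu^*)=\frac{\mu^*L(\geo{Q}^*)-\pi}k,\qquad\mu^*:=\mu_0(1+k\nu^*).
\]
\end{lemma}
\begin{proof}
Let $a(\nu)$ be the value of $\alpha$ at $r=\frac12$. Let $I$ be the interval of those $\nu\in[-\eta,\eta]$ with $\eta\le na(\nu)\le1/\eta$. Minimize $(k\Psi+\pi)/\mu$ over $\nu\in I$ and symmetric $\mathbf{u}$ with $(u_j,\nu)\in\mathcal{D}$. The first-order conditions in $\mathbf{u}$ give
\begin{equation}\label{eq:foc}
A(u_j,s_{j-1})+A(u_j,s_j)\ge\alpha(u_j,\nu),\quad\text{with equality unless $r_j=\tfrac12-\eta$.}
\end{equation}

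Suppose that $s_j=0$ for some $0<j<n$. Then one of $r_j,r_{j+1}$ is at most $\frac12$, say $r_{j+1}$. By~\eqref{eq:foc}, $s_{j+1}\ge g(r_{j+1})>0$. Hence $j+1<n$ and $r_{j+2}>\frac12$. Equality in~\eqref{eq:foc} at $j+2$ now gives $s_{j+1}\le g(r_{j+2})<g(r_{j+1})$, a contradiction.

So $s_j>0$ for $0<j<n$. One of $r_j,r_{j+1}$ exceeds $\frac12$, whence $s_j\le g(\frac12)=O(a)=O(1/n)$. Therefore
\begin{equation}\label{eq:fit}
t(u_j,s_j)+t(u_{j+1},s_j)=1,
\end{equation}
and $r_j+r_{j+1}=1+O(n^{-2})$. As $n$ is even and $r_1=r_n$, it follows that $r_j=\frac12+O(1/n)$ for all $j$. Thus equality holds throughout~\eqref{eq:foc}, and the steps are critical with positive angles. By~\eqref{eq:fit} they fit together, and $p_n=-p_0$. Summing~\eqref{eq:S} gives $k\Psi=\mu L-\Theta$.

It remains to show that $\Theta=\pi$. The derivative of $(k\Psi+\pi)/\mu$ in $\nu$ is $k\mu_0(\Theta-\pi)/\mu^2$. So it suffices to check that $\Theta<\pi$ if $\nu$ is the left end of $I$, and $\Theta>\pi$ if it is the right end.

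For bounded $\tau$, we have $I=[-\eta,\eta]$ and $\Theta=\pi\sqrt{1+8\tau\nu}+o(1)$ by~\eqref{eq:law}, as required. For $\tau\to\infty$, the ends of $I$ are given by $na=\eta$ and $na=1/\eta$. All angles are $O(a)$. Of two consecutive steps $j,j+1$, one has $r\le\frac12+O(s_j^2)$, so its angle satisfies $\alpha^2\ge a^2-O(s_j^2)\ge a^2-O(\alpha^2)$. Thus $\Theta\asymp na$, with constants independent of $\eta$, and the required inequalities hold for small $\eta$.
\end{proof}

A {\em configuration} is a cyclic sequence of $n$ pairs $(s_j^-,s_j^+)\in[-\eta,\eta]^2$ with positive sums, in which each junction $j$ is marked either as a turn, with $s_{j+1}^-=s_j^+$, or as a pendant, with $s_{j+1}^-=-s_j^+$. We require the number of pendants to be odd. The common port at a turn is its {\em value}. The ports of $\geo{P}$ form a configuration $\mathbf{s}_{\geo{P}}$ with entries $o(1)$. Define
\[
H(s,s'):=\min_{u:\,(u,\nu^*)\in\mathcal{D}}\bigl(f(u,\nu^*)+\Omega(u,s)+\Omega(u,s')\bigr),\qquad
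\Lambda(\mathbf{s}):=\sum_jH(s_j^-,s_j^+).
\]

\begin{lemma}\label{lem:convex}
Let $q(\nu):=1+C\chi_0(\nu-\nu_{\geo{P}})$, and let $s_j^\pm$ be the ports of $\geo{P}$. Whenever all $(u_j,\nu)\in\mathcal{D}$,
\[
\Phi(\mathbf{u},\nu):=\sum_j\bigl(f(u_j,\nu)+\Omega(u_j,qs_j^-)+\Omega(u_j,qs_j^+)\bigr)\ge\frac{\mu L(\geo{P})-\pi}k,
\]
with equality only at the data $(\mathbf{u}_{\geo{P}},\nu_{\geo{P}})$ of $\geo{P}$.
\end{lemma}
\begin{proof}
At the data of $\geo{P}$, equality holds by~\eqref{eq:S}. There we also have $\Phi_{u_j}=0$ and $\Phi_\nu=\mu_0L(\geo{P})$, because the terms $s\Omega_s=\pm xy$ telescope. So the right side is the tangent plane of $\Phi$. It suffices to show that each summand has a positive definite Hessian in the interior of $\mathcal{D}$.

The function $f$ is homogeneous of degree one in $(1+ku,1+k\nu)$. Its Hessian is thus $f_{uu}(du-z\,d\nu)^2$, with $z=(1+ku)/(1+k\nu)=C+O(\eta)+o(1)$. Put
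\[
\varrho:=\tan A(u,qs_j^-)+\tan A(u,qs_j^+)=(1+o(1))\,\frac{q(s_j^-+s_j^+)}{\sn r}\le(1+O(\eta))\,\alpha_j.
\]
The second derivatives of $\Omega(u,qs_j^-)+\Omega(u,qs_j^+)$ with respect to $uu$, $uq$, and $qq$ are $-\chi\varrho$, $\varrho/q$, and $o(\varrho)$. For the last one, note that $s^2\Omega_{ss}(u,qs)$ is odd in $s$ and has derivative $O(s^2)$.

By~\eqref{eq:key}, the Hessian of the summand divided by $\chi_0\varrho$ is at least
\[
\Bigl(1+\frac\delta3\Bigr)(du-C\,d\nu)^2-du^2+2C\,du\,d\nu=\frac\delta3(du-C\,d\nu)^2+C^2d\nu^2,
\]
up to an error $(O(\eta)+o(1))(du^2+d\nu^2)$. This is positive definite for small $\eta$.
\end{proof}

Let $\mathcal{C}$ be the compact set of configurations whose pair sums are all at least the smallest pair sum of $q(\nu^*)\mathbf{s}_{\geo{P}}$. The reversals in the next proof are the usual segment reversals for tours, as in Supnick~\cite{supnick}.

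\begin{lemma}\label{lem:sort}
If a configuration maximizes $\Lambda$ on $\mathcal{C}$, then all its turns have nonnegative values. If it has more than one pendant, then there is a maximizer with two fewer pendants and with a turn of value $0$.
\end{lemma}
\begin{proof}
The function $H$ is symmetric and has two further properties.
\begin{enumerate}
\item[(i)] If $a\ge a'$ and $b\ge b'$, then $H(a,b)+H(a',b')\le H(a,b')+H(a',b)$.
\item[(ii)] For fixed $a+b>0$, the value $H(a,b)$ decreases strictly with $|a-b|$.
\end{enumerate}
For (i), take minimizers $u$ for the two terms on the right. Use the smaller for $(a,b)$ and the larger for $(a',b')$, and recall that $\Omega_{us}>0$. Property (ii) holds for each fixed $u$, since $\Omega_s$ decreases strictly with $|s|$.

Let $v$ be the largest port of a maximizer. It belongs to a turn, since a port $-v$ would need a partner larger than $v$. Cut the cycle at that turn and write it as
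\[
(v,e_1)\ \cdots\ (e_2,v).
\]
Each junction $j=1,\ldots,n-1$ has a left port $s_j^+$ and a right port $s_{j+1}^-$. We use two moves.

{\em Reversal.} Suppose that junction $j$ has right port $b\le e_1$, with partner $w$. Reverse the part from junction $1$ to junction $j$. This replaces the pairs $(v,e_1),(b,w)$ by $(v,b),(e_1,w)$. The result lies in $\mathcal{C}$ and is a maximizer by~(i). Likewise, a left port not exceeding $e_2$ can be brought to the place of $e_2$.

{\em Swap.} Suppose that $e_1+e_2\le0$, and put $v':=v+e_1+e_2$. Replace the first and last pairs by $(v',-e_1)$ and $(-e_2,v')$, and change the marks of junctions $1$ and $n-1$. The two pair sums are exchanged, and the result lies in $\mathcal{C}$. If $e_1+e_2=0$, then $\Lambda$ is unchanged. If $e_1+e_2<0$, then $|v'+e_2|<v-e_1$ and $|v'+e_1|<v-e_2$, so $\Lambda$ increases by~(ii). Hence $e_1+e_2\ge0$ in every maximizer.

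Take a pendant, with left and right ports $a$ and $-a$. Since $e_1+e_2\ge0$, we have $-a\le e_1$ or $a\le e_2$. By a reversal, and by reading the cycle backward if needed, we may assume that junction $1$ is a pendant. Reversing this junction alone if needed, we may also assume that $e_1\le0$.

Every left port $a$ of a junction $j\ge2$ then satisfies
\begin{equation}\label{eq:left}
a\ge-e_1\ge0.
\end{equation}
Indeed, otherwise $a<-e_1\le e_2$, and a reversal would give a maximizer with $e_1+e_2<0$. Reversals preserve the values of turns, so the first claim follows.

Now let a second pendant have ports $a,-a$. Then $-a\le e_1$ by~\eqref{eq:left}. The reversal bringing it to junction $1$ gives the first pendant the left port $-e_1$. So \eqref{eq:left}, applied to that maximizer, yields $-e_1\ge a$. Thus $a=-e_1\le e_2$.

We may therefore bring the second pendant to junction $n-1$ instead, so that $e_1+e_2=0$. A swap converts the two pendants into turns of values $\pm e_1$. By the first claim, both values are $0$.
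\end{proof}

We can now prove~(c). Suppose that a configuration $\mathbf{s}$ has one pendant, placed at junction $0$, and that its turns have nonnegative values. Test its $j$th pair with $u_j^*$. The two terms at the pendant cancel, because $u_1^*=u_n^*$ and $\Omega$ is odd. Hence
\begin{equation}\label{eq:test}
\Lambda(\mathbf{s})\le\sum_j\bigl(f(u_j^*,\nu^*)+\Omega(u_j^*,s_j^-)+\Omega(u_j^*,s_j^+)\bigr)\le\Psi(\mathbf{u}^*,\nu^*).
\end{equation}
By Lemma~\ref{lem:Q}, the last inequality is strict if some turn has value $0$. Lemmas~\ref{lem:Q}--\ref{lem:sort} now give
\[
\frac{\mu^*L(\geo{P})-\pi}k\le\Lambda\bigl(q(\nu^*)\mathbf{s}_{\geo{P}}\bigr)\le\max_{\mathcal{C}}\Lambda\le\Psi(\mathbf{u}^*,\nu^*)=\frac{\mu^*L(\geo{Q}^*)-\pi}k.
\]

Since $\geo{P}$ is optimal, these are all equalities. So $\nu_{\geo{P}}=\nu^*$, and $\mathbf{s}_{\geo{P}}$ is a maximizer. It has just one pendant; otherwise Lemma~\ref{lem:sort} would lead to a maximizer with one pendant and a turn of value $0$. Finally, \eqref{eq:test} gives $\Phi(\mathbf{u}^*,\nu^*)\le\Psi(\mathbf{u}^*,\nu^*)$, so $\mathbf{u}^*=\mathbf{u}_{\geo{P}}$ by Lemma~\ref{lem:convex}. Thus $\geo{P}=\geo{Q}^*$.

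\subsection{An extremal property of the Thue--Morse code}
Consider real sequences with $w_{j+N}=-w_j$, with inner products taken over $j=1,\ldots,N$. Let $U$ be the shift. The least eigenvalue of $\Delta:=2-U-U^{-1}$ is $2-2\cos\frac\pi N$. So for $0<\psi<\pi/N$, the operator $G:=(2\cos\psi-U-U^{-1})^{-1}$ is positive definite. For a code $c$ of length $N$, put
\[
E_\psi(c):=\langle c,Gc\rangle.
\]
The {\em height} of $c$ is the antiperiodic sequence $S$ with $S_j-S_{j-1}=c_j$. The resolvent identity gives
\begin{equation}\label{eq:ES}
E_\psi(c)=\langle S,S\rangle+(2-2\cos\psi)\langle S,GS\rangle.
\end{equation}
If $c=\sigma(c')$, then $S_{2j}=0$ and $S_{2j-1}=c_j'$. Since $G=(2\cos\psi+U+U^{-1})(2\cos2\psi-U^2-U^{-2})^{-1}$, we obtain
\begin{equation}\label{eq:renorm}
E_\psi(\sigma(c'))=\frac N2+4\cos\psi\,(1-\cos\psi)\,E_{2\psi}(c').
\end{equation}

\begin{lemma}\label{lem:TM}
Let $N\ge3$ and $0<\psi<\pi/N$. If $N$ is a power of $2$, assume that $\psi\le0.87\pi/N$. Suppose that $E_\psi(c)<E_\psi(\tm_N)+\frac12$. Then $c$ is a shift of $\tm_N$ if $N$ is odd, and a shift of some $\sigma(c')$ if $N$ is even.

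For each $\omega_0<1$, the constant $0.87$ may be replaced by $\omega_0$ when $N$ is large in terms of $\omega_0$.
\end{lemma}
\begin{proof}
Let $N$ be odd. Then $S_j\in\mathbb{Z}+\frac12$, and $\langle S,S\rangle\ge N/4+2$ unless $c$ alternates. On the other hand,
\[
E_\psi(\tm_N)=\frac N4\Bigl(1+\tan^2\frac\psi2\Bigr)\le\frac N4+\frac14.
\]
The claim follows from~\eqref{eq:ES}.

Let $N$ be even. The $S_j$ are integers of alternating parity. Either all the even values vanish, and $c$ is a shift of some $\sigma(c')$, or $\langle S,S\rangle\ge N/2+4$. So it suffices to show that $E_\psi(\tm_N)\le N/2+7/2$. We have $E_\psi(\tm_2)=1/\cos\psi$, hence
\[
E_\psi(\tm_4)-2=\frac{4\cos\psi\,(1-\cos\psi)}{\cos2\psi}.
\]
This increases with $\psi$ and is less than $3.44$ at $\psi=0.87\pi/4$. For $N\ge6$, \eqref{eq:renorm} and induction give
\[
E_\psi(\tm_N)-\frac N2\le\frac{2\pi^2}{N^2}E_{2\psi}(\tm_{N/2})\le\frac{2\pi^2}{N^2}\Bigl(\frac N4+\frac72\Bigr)<3.
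\]
For the last statement, iterate the first of these inequalities, starting from the bound $1/\cos(\omega_0\pi/2)$ for $\tm_2$. This shows that $E_\psi(\tm_N)-N/2=O(1/N)$.
\end{proof}

\subsection{\texorpdfstring{The case $\delta\le\tau\le1-\delta$}{Below the transition}}
Let $\omega:=\lim\sqrt{1-\tau}\in(0,1)$. For small $p$ and $\nu$, let $T_\pm(p)$ be the result of a critical step of sign $\pm$. Then $T_-(p)=-T_+(-p)$, and both maps preserve area by~\eqref{eq:dS}. By~\eqref{eq:law}, $T_+(p)=p+hF(p)$, where $F$ is smooth in $(p,\nu,\tau,h)$ and
\begin{equation}\label{eq:F}
F(p)=\sqrt{1+4\tau(2\nu+x-x^2-y^2)}\ \bigl(y,\ \tfrac12-x\bigr)\quad\text{at $h=0$.}
\end{equation}
Thus $T_\pm(p)=Mp\pm b+O(h|p|^2)$, where $|b|\asymp h$ and
\[
M=I+h\bigl(J+O(\nu)+o(1)\bigr),\qquad J:=\begin{pmatrix}0&1\\-\omega^2&0\end{pmatrix}.
\]
Since $-1$ is not an eigenvalue of $e^{\pi J}$, the recurrence $z_j=Mz_{j-1}+e_j$, $1\le j\le n$, has a unique solution with $z_n=-z_0$, and
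\begin{equation}\label{eq:solve}
\|z\|_\infty=O\Bigl(\sum_j|e_j|\Bigr).
\end{equation}

An {\em orbit} of a code $c$ is an antiperiodic sequence with $p_j=T_{c_j}(p_{j-1})$. In terms of $z_j:=p_j-S_jb$, this reads
\[
z_j=Mz_{j-1}+S_{j-1}(M-I)b+O(h|p_{j-1}|^2).
\]
Call $c$ {\em flat} if $\|S\|_\infty=o(n)$. Clearly $\tm_n$ is flat. So is the code of $\geo{P}$: its orbit is $o(1)$, and $z_j-z_{j-1}=O(h|p_{j-1}|)$ with $z$ antiperiodic gives $z=o(1)$.

Let $c$ be flat and $|\nu|\le\eta$, for a small fixed $\eta$. By~\eqref{eq:solve} and the contraction principle, $c$ has exactly one orbit with $\|p\|_\infty\le\eta$. This orbit is smooth in $\nu$. Applying~\eqref{eq:solve} to the recurrence and to its derivative gives
\begin{equation}\label{eq:flat}
\|p\|_\infty+\|\partial_\nu p\|_\infty=O(h\|S\|_\infty)=o(1).
\end{equation}

Let $L_c(\nu)$, $\Theta_c(\nu)$, and $V_c(\nu)=(\mu L_c-\Theta_c)/k$ be the total length, rotation, and action of this orbit. By~\eqref{eq:law} and~\eqref{eq:flat}, $L_c$ and $\Theta_c$ are $o(1)$-close to $\pi\sqrt{1+8\tau\nu}$ in $C^1$. So there is exactly one $\nu_c$ for which the chain closes, and $\nu_c=o(1)$. By~\eqref{eq:dS}, $V_c'=\mu_0L_c$, so $V_c$ is convex.

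Let now $c$ be the code of $\geo{P}$, so that $\nu_c=\nu_{\geo{P}}$. Let $\nu^*$, $\mu^*$, and $L^*$ be the parameters and the perimeter of the closed chain with code $\tm_n$. The tangent line of $V_c$ at $\nu_{\geo{P}}$ gives
\begin{equation}\label{eq:V}
V_c(\nu^*)\ge\frac{\mu^*L(\geo{P})-\pi}k\ge\frac{\mu^*L^*-\pi}k=V_{\tm_n}(\nu^*).
\end{equation}
We fix $\nu=\nu^*$. The next lemma compares the two actions at every scale, with an error that is small relative to that scale.

\begin{lemma}\label{lem:scale}
Suppose that $c=\sigma^i(c')$, where $c'$ has length $N=n/2^i\ge3$. Then, uniformly in $i$,
\[
E_\psi(c')\le E_\psi(\tm_N)+o(1)\quad\text{for some }\psi=(\omega+o(1))\pi/N.
\]
\end{lemma}
\begin{proof}
{\em Block maps.} Put $\phi:=\pi/N=2^ih$. Let $T_\pm^{(i)}$ be the composition of the steps of the word $\sigma^i(\pm)$. Then $T_-^{(i)}(p)=-T_+^{(i)}(-p)$ and $T_+^{(i+1)}=T_-^{(i)}\circ T_+^{(i)}$. The partial sums of these words are bounded, so the intermediate points are $O(|p|+h)$. By the chain rule, $T_\pm^{(i)}$ has second derivatives $O(\phi)$ on a fixed disc, and
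\[
T_\pm^{(i)}(p)=M_ip\pm b_i+O(\phi|p|^2),\qquad M_i=\exp\bigl(\phi(J+o(1))\bigr),\qquad b_i=O(h).
\]
As $\det M_i=1$, we have $M_i+M_i^{-1}=2\cos\psi\cdot I$ with $\psi=(\omega+o(1))\phi$. Moreover,
\[
b_{i+1}=(M_i-I)b_i+O(\phi|b_i|^2),\qquad\text{so}\quad|b_{i+1}|\asymp2^ih\,|b_i|.
\]
Hence $b_i\ne0$. The ratios $|b_{i+1}|/|b_i|$ are bounded, and only boundedly many exceed $1$. So $b_i=O(n^{-2})$ for all $i\ge1$.

We now write $M,b$ for $M_i,b_i$, and $p_0,\ldots,p_N$ for the orbit at the ends of the blocks. Estimate~\eqref{eq:solve} holds for this $M$, with $N$ in place of $n$.

{\em The linear orbit.} Let $w:=Gc'$ and
\begin{equation}\label{eq:linear}
\tilde p_j:=w_jM^{-1}b-w_{j+1}b.
\end{equation}
Then $\tilde p_j=M\tilde p_{j-1}+c_j'b$. The true orbit satisfies the same recurrence with errors $e_j=O(\phi|p_{j-1}|^2)$. So $z:=p-\tilde p$ satisfies $\|z\|_\infty=O(\phi\sum|p_j|^2)$. Because $\omega<1$,
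\[
E_\psi(c')=\langle w,G^{-1}w\rangle\asymp\sum_j\bigl((w_{j+1}-w_j)^2+\phi^2w_j^2\bigr).
\]
Since $\|p\|_\infty=o(1)$, it follows that
\begin{equation}\label{eq:l2}
\sum_j|p_j|^2\asymp\sum_j|\tilde p_j|^2=O\bigl(|b|^2E_\psi(c')\bigr).
\end{equation}

{\em The action.} Let $\tilde{\mathcal{S}}_\pm(p)$ be the action of a block from $p$ to $p'$, minus the telescoping term $\frac12(x'y'-xy)$. Write $\wedge$ for the determinant of two vectors. By~\eqref{eq:dS},
\[
d\tilde{\mathcal{S}}_\pm=\tfrac12(p\wedge dp-p'\wedge dp').
\]
By symmetry, $\tilde{\mathcal{S}}_+(0)=\tilde{\mathcal{S}}_-(0)=:\mathcal{S}_0$. Integration along the segment from $0$ to $p$ gives
\begin{equation}\label{eq:err1}
\tilde{\mathcal{S}}_\pm(p)=\mathcal{S}_0\mp\tfrac12\,b\wedge p'+O(\phi|p|^3).
\end{equation}
Next, $c_j'b\wedge z_j=\tilde p_j\wedge z_j-\tilde p_{j-1}\wedge z_{j-1}-M\tilde p_{j-1}\wedge e_j$. Summing and using~\eqref{eq:linear}, we get
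\begin{equation}\label{eq:err2}
\sum_jc_j'\,b\wedge p_j=(b\wedge M^{-1}b)\,E_\psi(c')-\sum_jM\tilde p_{j-1}\wedge e_j.
\end{equation}
The number $\Gamma:=\frac12b\wedge M^{-1}b$ is positive and of order $\phi|b|^2$. By \eqref{eq:l2}--\eqref{eq:err2},
\begin{equation}\label{eq:VE}
V_c=N\mathcal{S}_0-\Gamma E_\psi(c')\bigl(1+O(\|p\|_\infty)\bigr).
\end{equation}
The same formula, with the same $\mathcal{S}_0$ and $\Gamma$, holds for $\tm_n=\sigma^i(\tm_N)$ and its orbit.

The proof of Lemma~\ref{lem:TM} shows that $E_\psi(\tm_N)\le N/2+O(1)$. So \eqref{eq:V} gives $E_\psi(c')=O(N)$. By~\eqref{eq:l2}, both orbits are then $O(|b|N^{1/2})$, and
\[
E_\psi(c')\le E_\psi(\tm_N)+O(|b|N^{3/2}).
\]
This proves the lemma for $i\ge1$.

{\em The case $i=0$.} Here $\Gamma\asymp h^3$. By \eqref{eq:ES}, \eqref{eq:flat}, \eqref{eq:V}, and~\eqref{eq:VE},
\[
\frac n2+\|S\|_\infty^2-1\le\langle S,S\rangle\le E_\psi(c)\le\frac n2+O(\|S\|_\infty).
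\]
Hence, for both codes, $\|S\|_\infty=O(1)$ and $E_\psi-\langle S,S\rangle=O(1)$. In particular $p=O(h)$ and $z=O(h^2)$.

Since $\Delta^{-1}\gtrsim G$, we have $\langle S,GS\rangle=\langle c,\Delta^{-1}Gc\rangle\gtrsim\langle w,w\rangle$. So \eqref{eq:ES} gives $\langle w,w\rangle=O(n^2)$. By~\eqref{eq:F}, the first coordinates of $b$ and $M^{-1}b$ are $O(h^2)$. It follows from~\eqref{eq:linear} that $\sum_j|x_j|=O(n^{-1/2})$.

Let $F_2$ be the quadratic part of~\eqref{eq:F}. A step starting at $p$ contributes $O(h\,|p\wedge F_2(p)|+h^5)$ to the error terms in \eqref{eq:err1} and~\eqref{eq:err2}. The first coordinate of $F_2$ has no term in $y^2$, so $p\wedge F_2(p)=O(|x|\,h^2)$. The total error is therefore $O(h^3n^{-1/2})=o(\Gamma)$. Thus $V_c=n\mathcal{S}_0-\Gamma(E_\psi(c)+o(1))$, and likewise for $\tm_n$. The lemma follows from~\eqref{eq:V}.
\end{proof}

Shifting a code changes neither its polygon nor its action. If $\tau\ge1/4$, then $\omega\le\sqrt3/2<0.87$. We may therefore apply Lemmas~\ref{lem:scale} and~\ref{lem:TM} for $i=0,1,2,\ldots$ in turn. The process ends either at an odd $N\ge3$, where $c'$ is a shift of $\tm_N$, or at $N=2$, where every code is a shift of $\tm_2$. So $c$ is a shift of $\tm_n$.

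The orbit and the parameter $\nu_c$ are unique. Hence $\geo{P}$ is unique up to an orientation-preserving isometry. Its mirror image is also optimal, so $\geo{P}$ has an axis of symmetry. This proves~(d), and with it Theorem~\ref{thm:main}.\qed

\medskip
The last statement of Lemma~\ref{lem:TM} gives some information on the range left out of~(d).

\begin{proposition}
For every $\delta>0$ there is an $N_0$ such that, if $n$ is a large power of $2$ and $\delta\le\tau<1/4$, then every optimal $n$-gon has a code $\sigma^i(c')$ with $c'$ of length at most $N_0$.
\end{proposition}
\begin{proof}
Apply Lemmas~\ref{lem:scale} and~\ref{lem:TM}, with $\sqrt{1-\delta}<\omega_0<1$, for as long as $N>N_0$.
\end{proof}

\section{The largest Reinhardt polygon}\label{sec:area}
We prove Theorem~\ref{thm:area}. Let $\kappa=0$ and $\zeta:=e^{i\pi/n}$. By Reinhardt's theorem~\cite{reinhardt,hare}, the convex small $n$-gons of maximal perimeter come exactly from the closed chains with all angles equal to $\pi/n$.

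Write the ends of the $j$th rod as $m_j\pm\zeta^j/2$. Then $m_j-m_{j-1}=-c_j(\zeta^j-\zeta^{j-1})/2$, so the chain closes if and only if $\sum_jc_j\zeta^j=0$. This says that $c$ is orthogonal to the kernel of $2\cos\frac\pi n-U-U^{-1}$. Equivalently, the limit
\[
E(c):=\lim_{\psi\uparrow\pi/n}E_\psi(c)
\]
is finite. The proof of Lemma~\ref{lem:TM} shows that $\tm_n$ has this property when $n$ is not a power of $2$.

\begin{proposition}\label{prop:area}
The Reinhardt $n$-gon with code $c$ has area
\[
\sin\frac\pi n\left(\frac n4-E(c)\sin^2\frac\pi{2n}\right).
\]
\end{proposition}
\begin{proof}
By the shoelace formula, the area is $\frac n4\sin\frac\pi n+\sum_jm_{j-1}\wedge m_j$. Put $p_j:=-m_j\zeta^{-j}$ and $b:=(1-\zeta^{-1})/2$. Then $p_j=\zeta^{-1}p_{j-1}+c_jb$. Let $w$ be the limit of $Gc$ as $\psi\uparrow\pi/n$. As in~\eqref{eq:linear}, the sequence $(w_j\zeta-w_{j+1})b$ solves this recurrence, and it equals $p_j$ for a suitable choice of origin. Hence
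\[
m_{j-1}\wedge m_j=(p_j-c_jb)\wedge p_j=-c_jw_j\,|b|^2\sin\frac\pi n.
\]
It remains to sum over $j$ and note that $|b|=\sin\frac\pi{2n}$.
\end{proof}

Suppose that the Reinhardt polygon with code $c$ has at least the area of the one with code $\tm_n$. Then $E(c)\le E(\tm_n)$. Apply Lemma~\ref{lem:TM} with $\psi$ close to $\pi/n$. If $n$ is odd, $c$ is a shift of $\tm_n$. If $n$ is even, $c$ is a shift of some $\sigma(c')$, and \eqref{eq:renorm} gives $E(c')\le E(\tm_{n/2})$. Theorem~\ref{thm:area} follows by induction.\qed

\section{Conclusion}\label{sec:conclusion}
We determined the convex small $n$-gon of maximal perimeter for every fixed nonzero curvature $\kappa<\pi^2/4$ and all large $n$. The polygons of Tamvakis are optimal on the sphere. For even $n$, the optimal hyperbolic polygons have the diameter graph of Bingane's $\geo{Q}_n$. As the curvature rises through $-\pi^2/n^2$, they give way to polygons with the Thue--Morse code, which also singles out the largest Reinhardt polygon in the plane.

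Three questions remain. Our proof uses compactness and gives no value of $n_0$. It does not describe the window $\tau=1+o(1)$, in which intermediate diameter graphs, such as that of $\geo{B}_n$, might be optimal. Finally, apart from part~(b), Theorem~\ref{thm:main} does not cover $\kappa=o(n^{-2})$, so the Euclidean problem for large powers of $2$ is not solved here.

\end{document}
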